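\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand\R{\mathbb{R}}
\newcommand\mN{\mathcal{N}}
\newcommand\mB{\mathcal{B}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\def\t{{\mathrm{\scriptscriptstyle T}}}

\title{Sparse Multivariate Regression from the Two Marginal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression estimators are built on the cross-product $X^\t Y$. This paper asks two questions about the sparse multivariate model: (a) how much can be learned from $X^\t X$ and $Y^\t Y$ alone; (b) at what computational cost. Consider $n$ Gaussian observations of $p$ predictors and $q$ responses, where each response depends on at most $s$ predictors and each predictor enters at most $t$ equations. We prove that when $q\gtrsim tn$, the two marginal matrices determine the coefficient matrix, up to one global sign, at the minimax rate of the complete data. Without noise the recovery is exact. A lower bound shows that $q\gtrsim n$ is necessary for this rate. If the predictors follow a factor model with random loadings, the complete-data rate is attained even when predictors and responses are measured on different subjects. With more responses, an alternating algorithm attains the rate in time $\exp\{O(L^2)\}$, where $L=s\log(ep/s)+\log q$, and a low-degree lower bound has the same order $L^2$.
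\end{abstract}

\noindent{\bf Keywords:} Covariance matching, High-dimensional data, Minimax rate, Multivariate regression, Unpaired samples.

\section{Introduction}
Studies in genomics and finance often relate thousands of predictors to thousands of responses. The dependence within each group of variables is usually easier to obtain than the dependence between the groups. A cohort may release two covariance matrices and no individual records, and two destructive assays cannot be run on the same cell. A Gaussian univariate regression is then hopeless, since the response contributes a single variance. With many responses, the covariance $B^\t\Sigma B+\Lambda$ contains an image of the predictor covariance $\Sigma$ under the coefficient matrix $B$.

Most work on sparse multivariate regression couples the equations through a common support (Obozinski et al., 2011) or through the precision matrix of the noise (Rothman et al., 2010). Yang et al.\ (2020) took another route with their method IPBO. Its first stage estimates two graphs from $X^\t X$ and $Y^\t Y$, and its second stage uses them to penalize a least squares fit. They argued that these marginal structures carry information about $B$, and they asked when a multivariate model should be preferred to separate regressions. Their error bound is of Lasso order, so it does not say how much information the marginal structures hold.

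Several other literatures come close to this question. Shuffled regression observes the responses up to a permutation of the subjects (Pananjady et al., 2018; Zhang et al., 2022), whereas $Y^\t Y$ gives them only up to an arbitrary rotation. For unpaired samples, Balabdaoui et al.\ (2025) identify multi-response models up to signed permutations through non-Gaussianity, and Schur et al.\ (2026) link the samples through an observed instrument. Abrahamsen and Rigollet (2018) recover a random sparse $B$ from $B^\t B$, necessarily without the labels of the predictors. When $B$ is a permutation matrix, our two sampling schemes are versions of geometric graph matching (Wang et al., 2022) and covariance alignment (Han et al., 2023), and our estimator becomes the Gromov--Wasserstein estimator of the latter paper. Bendory et al.\ (2024) prove that a matrix in a generic low-dimensional semi-algebraic set is determined up to sign by its Gram matrix. That result is noiseless, and its notion of genericity does not cover matrices $XB$ whose columns share one design. To our knowledge, no minimax rate is known for estimating a general sparse $B$ from the two marginal covariances.

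This paper shows that, with enough responses, the marginal covariances hold all of the information at the level of rates. The inputs of the first stage of IPBO already give a rate-optimal estimator, although no univariate analysis of the same inputs is consistent. The main tool is an inequality showing that $\pm I$ are essentially the only rotations of the subjects that keep the responses sparse in the predictors. We also give evidence that discarding the cross-product has a real cost, which is computational.

Section 2 describes the sampling schemes, the estimator and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

\section{Methods}
Consider the model
\[ y=B^\t x+e,\qquad x\sim\mN_p(0,\Sigma),\qquad e\sim\mN_q(0,\Lambda), \]
with $x$ and $e$ independent. Then $y$ has covariance $\Sigma_Y=B^\t\Sigma B+\Lambda$. The rows of $X\in\R^{n\times p}$ are independent copies of $x$, and the rows of $Y\in\R^{n\times q}$ are independent copies of $y$. We observe only
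\[ S_X=X^\t X/n,\qquad S_Y=Y^\t Y/n. \]
We write $M_k$ for the $k$th column of a matrix $M$, $M_T$ for the columns in a set $T$, and $\|\cdot\|$ for the Euclidean or spectral norm.

A matrix is $(s,t)$-sparse if it has at most $s$ nonzero entries in each column and at most $t$ in each row. For a constant $K\geq1$, set
\begin{gather*}
\mB=\{B\in\R^{p\times q}:\ B \text{ is $(s,t)$-sparse},\ \max_k\|B_k\|\leq K,\ \|B\|_F^2\geq q\},\\
L=s\log(ep/s)+\log q.
\end{gather*}
Since $B$ and $-B$ cannot be distinguished, the error per response is measured by
\[ d(B',B)=q^{-1/2}\min\{\|B'-B\|_F,\|B'+B\|_F\}. \]
Let $\Lambda_0\succeq0$ be a working value of the noise covariance, possibly zero, and put $\delta=\|\Lambda-\Lambda_0\|$. The estimator matches the two covariances:
\begin{equation}\label{est}
\hat B\in\argmin_{B'\in\mB}\|S_Y-\Lambda_0-B'^\t S_XB'\|_F .
\end{equation}

\subsection{Common subjects}
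In the first scheme both matrices come from one sample, so that $Y=XB+E$. The population covariances need not identify $B$. For example, when $\Sigma=I$, all matrices $B$ with orthonormal columns give the same $\Sigma_Y$. The estimator works because the sampling fluctuations of $S_X$ reappear in $S_Y$ after passing through $B$.

\subsection{Different subjects}
In the second scheme the dependence between $X$ and $Y$ is arbitrary, and the samples may be independent. The example above shows that some structure in $\Sigma$ is now necessary. We use an approximate factor model,
\begin{equation}\label{factor}
\Sigma=Z^\t\Phi Z/r+\Psi,
\end{equation}
with loadings $Z\in\R^{r\times p}$, factor covariance $\Phi$ and idiosyncratic covariance $\Psi$. The estimator is still \eqref{est}. It uses no knowledge of $r$, $Z$, $\Phi$ or $\Psi$.

\subsection{Computational Algorithm}
We return to common subjects. Choose any matrices $\tilde X$, $\tilde Y$ with $n$ rows such that $\tilde X^\t\tilde X=nS_X$ and $\tilde Y^\t\tilde Y=nS_Y$. They equal $X$ and $Y$ up to two unknown orthogonal transformations. This suggests minimizing $\|Q\tilde Y-\tilde XB'\|_F$ alternately over orthogonal $Q$ and sparse $B'$.

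Let $b=\lceil16K^4\rceil$, and let $\mathcal P$ return a nearest $(bs,bt)$-sparse matrix in Frobenius norm. Computing $\mathcal P$ is a weighted bipartite matching problem with degree constraints, which takes polynomial time. Given a substitute $G$ for $X^\t Y/n$, define
\[ \mathcal U_G(B')=\mathcal P\{B'+(G-S_XB')/K\}. \]
Fix a small constant $\zeta>0$ depending on $K$, and put $m=\lceil L/\zeta^2\rceil$. A seed is a pair $(T,V)$. Here $T$ is a set of $m$ responses, and the columns of $V\in\R^{p\times m}$ lie in a fixed $\zeta$-net, of size $e^{O(L)}$, of the $s$-sparse vectors of norm at most $K$.

\begin{center}\textbf{Seeded Alternating Algorithm}\end{center}

Step 1: For each seed, set
\[ G=nS_XV(S_Y)_T^\t/\tr(V^\t S_XV) \]
and apply $\mathcal U_G$ to the zero matrix $\lceil1/\zeta\rceil$ times. Skip seeds with a zero denominator. Among the outputs, let $B^{(0)}$ minimize $\min_Q\|Q\tilde Y-\tilde XB'\|_F$.

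Step 2: For $i=0,1,\dots$, compute
\[ Q^{(i)}\in\argmin_{Q^\t Q=I}\|Q\tilde Y-\tilde XB^{(i)}\|_F,\qquad G=\tilde X^\t Q^{(i)}\tilde Y/n,\qquad B^{(i+1)}=\mathcal U_G(B^{(i)}). \]

The update of $Q$ is an orthogonal Procrustes problem, solved by one singular value decomposition. Similar alternations are used to align embeddings (Grave et al., 2019). The map $\mathcal U_G$ is iterative hard thresholding (Blumensath and Davies, 2009), with the sparsity level enlarged as in Jain et al.\ (2014).

\section{Theoretical Result}
Throughout, $c$, $C$ and $C_0$ are positive constants depending only on $K$, and $C_0$ is sufficiently large. ``With high probability'' means with probability at least $1-Ce^{-L}$.

\begin{condition}\label{c1}
$B$ is a fixed element of $\mB$, and $\|\Lambda\|\leq\sigma^2$ with $0\leq\sigma\leq K$.
\end{condition}

\begin{condition}\label{c2}
The subjects are common, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.
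\end{condition}

\begin{remark}
No sparsity is required of $\Sigma$, $\Lambda$ or their inverses, and there is no lower bound on the nonzero coefficients. The requirement $\|B\|_F^2\geq q$ means that a positive fraction of the responses carry signal. In this respect the setting differs from that of Yang et al.\ (2020), where $B$ has $o(n)$ nonzero entries in total.
\end{remark}

\begin{theorem}\label{t1}
Suppose Conditions \ref{c1} and \ref{c2} hold, $n\geq C_0L$ and $q\geq C_0tn$. Then with high probability
\[ d^2(\hat B,B)\leq C\Big(\frac{\sigma^2L}{n}+\frac{\delta^2n^2}{q^2}\Big). \]
\end{theorem}

\begin{remark}
The second term vanishes when $\Lambda$ is known. When $\Lambda$ is unknown, take $\Lambda_0=0$; the first term then dominates as soon as $q^2\geq n^3/L$. Without noise, $\hat B=\pm B$.
\end{remark}

The next result shows that the rate is optimal and that many responses are needed.

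\begin{theorem}\label{t2}
Let the subjects be common, $\Sigma=I$, $\Lambda=\sigma^2I$ with $\sigma>0$, $s\geq2$ and $p\geq C_0qs$. Every estimator $\tilde B$ based on $(X,S_Y)$ satisfies
\[ \sup_{B\in\mB}P\Big[d^2(\tilde B,B)\geq c\min\Big\{1,\frac{\sigma^2L}{\min(n,q)}\Big\}\Big]\geq\frac12 . \]
For estimators based on the complete data $(X,Y)$, the same bound holds with $n$ in place of $\min(n,q)$.
\end{theorem}

\begin{remark}
In this setting let $t$ be bounded and $L/n\to0$. By Theorems \ref{t1} and \ref{t2}, the marginal covariances attain the complete-data rate when $q\geq C_0tn$, and fail to attain it when $q/n\to0$. The transition is therefore at $q\asymp n$. The case $q=1$ shows that a univariate analysis is inconsistent at every fixed noise level.
\end{remark}

\begin{condition}\label{c3}
$\Sigma$ has the form \eqref{factor}, where the rows of $Z$ are independent $\mN_p(0,\Sigma_0)$. The eigenvalues of $\Sigma_0$ and $\Phi$ lie in $[1/K,K]$, and $0\preceq\Psi\preceq KI$. Given $Z$, each of $X$ and $Y$ has the law described in Section 2, and their joint law is arbitrary.
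\end{condition}

\begin{theorem}\label{t3}
Suppose Conditions \ref{c1} and \ref{c3} hold, $r\geq C_0L$, $q\geq C_0tr$ and $n\geq C_0r^2$. Then with high probability
\[ d^2(\hat B,B)\leq C\Big(\frac Ln+\frac{\delta^2r^2}{q^2}\Big). \]
\end{theorem}

\begin{remark}
The complete-data bound of Theorem \ref{t2} also holds under Condition \ref{c3}. So for $\sigma\asymp1$, two disjoint samples give the optimal rate of one paired sample, provided that $\Lambda$ is known or $q^2\geq nr^2/L$. The factors are never observed and may all have the same strength.
\end{remark}

Both upper bounds rest on the following inequality. Its role is similar to that of the strong restricted isometry property in phase retrieval (Voroninski and Xu, 2016), with the orthogonal group in place of the sign changes.

\begin{proposition}\label{rigid}
Let $B\in\mB$, let $Z$ and $\Phi$ be as in Condition \ref{c3}, and put $S=Z^\t\Phi Z/r$. If $r\geq C_0L$ and $q\geq C_0tr$, then with high probability every $(s,t)$-sparse $B'$ satisfies
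\[ \|B'^\t SB'-B^\t SB\|_F^2\geq c\,\frac qr\,\min_\pm\|B'\mp B\|_F^2 . \]
\end{proposition}

\begin{remark}
Some restriction on the rows is needed here. Subtract $2S_j^\t B/S_{jj}$ from the $j$th row of $B$. This adds at most one nonzero entry to each column and leaves $B^\t SB$ unchanged.
\end{remark}

We now turn to computation.

\begin{theorem}\label{t4}
Suppose Conditions \ref{c1} and \ref{c2} hold, $n\geq C_0L$ and $q\geq tn^4/L^3$. Step 1 takes time $\exp(CL^2)$, and each iteration of Step 2 takes polynomial time. Write $\tilde X=OX$ with $O$ orthogonal. With high probability, for all $i\geq0$,
\begin{align*}
d(B^{(i)},B)&\leq C\sigma\sqrt{L/n}+C(1-c)^i,\\
\min_\pm\|Q^{(i)}\tilde Y\mp OY\|_F/\sqrt{nq}&\leq C\sigma L/n+C(1-c)^i .
\end{align*}
\end{theorem}

\begin{remark}
The algorithm does not use $\Lambda$. The second bound says that it rebuilds the paired data, up to a common rotation and the sign, with an error of smaller order than the estimation error. Fitted values of least squares with a convex penalty are $1$-Lipschitz in the responses. Hence the fit of the Lasso, the group Lasso or the second stage of IPBO can be reproduced to this accuracy without $X^\t Y$.
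\end{remark}

To examine the exponent $L^2$, we use the low-degree framework (Hopkins, 2018; Kunisky et al., 2022). Let $\Sigma=I$ and $\Lambda=I$. Draw $B$ uniformly among matrices whose columns have disjoint supports of size $s$ and nonzero entries $s^{-1/2}$. Let $P_1$ be the resulting law of $(S_X,S_Y)$ for common subjects, and let $P_0$ be the product of its two marginals.

\begin{theorem}\label{t5}
Let $p\geq\max\{16,(qs)^4\}$. For every $n$ and every polynomial $f$ in $(S_X,S_Y)$ of degree at most $(s\log p)^2/64$,
\[ (\mathbb E_1f-\mathbb E_0f)^2\leq2p^{-1/4}\,\mathrm{Var}_0(f). \]
\end{theorem}

\begin{remark}
Here $s\log p\asymp L$. In the range of Theorem \ref{t4} with $L/n\to0$, any consistent sparse estimator distinguishes $P_1$ from $P_0$ through the residual used in Step 1; see \eqref{select} below. Theorem \ref{t5} is therefore evidence that the exponent $L^2$ is essentially the right one. It concerns polynomial tests and is not a lower bound for all algorithms.
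\end{remark}

\section{Summary}
When the responses are numerous and depend on varied sets of predictors, the two marginal covariances determine a sparse regression at the complete-data rate. This confirms, in a strong form, the premise of Yang et al.\ (2020) that the marginal structures are informative about the coefficients. It also gives a setting in which a multivariate analysis succeeds and separate univariate analyses cannot.

Three questions remain open. We have no matching upper bound for $q<C_0tn$, so the threshold is located only up to the factor $t$. The stronger requirements on $n$ in Theorem \ref{t3} and on $q$ in Theorem \ref{t4} are not claimed to be sharp. Finally, Theorem \ref{t5} leaves room for a polynomial-time method when $q$ is comparable to $p$.

\section*{Supplementary Material}
In the proofs, a matrix is called sparse if it is $((b+1)s,(b+1)t)$-sparse, and a vector is called sparse if it has at most $(b+1)s$ nonzero entries. We put $\eta=\sqrt{L/n}$. Four standard facts are used.

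\begin{itemize}
\item[(F1)] If each row of $M$ has at most $t$ nonzero entries, then $\|M\|^2\leq t\max_k\|M_k\|^2$. This is the Cauchy--Schwarz inequality applied to each row.
\item[(F2)] The unit ball of a $u$-dimensional normed space has a $1/4$-net of size at most $9^u$. The norm of a linear or bilinear map is at most twice its maximum over such nets. In particular, a union bound over sparse unit vectors and responses costs a factor $e^{CL}$.
\item[(F3)] Hanson--Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$, with probability at least $1-2e^{-u}$, $|g^\t Mg-\tr M|\leq C(\sqrt u\|M\|_F+u\|M\|)$.
\item[(F4)] Kashin--Tzafriri theorem (Tropp, 2009, Theorem 1.1). If $M$ has $u$ columns of unit norm, there is a set $T$ with $|T|\geq u/\|M\|^2$ and $\|M_T\|\leq C$, for an absolute constant $C$.
\end{itemize}

\subsection*{A. Gaussian estimates}
\begin{lemma}\label{basic}
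(a) Let $S$ be the sample second-moment matrix of $n$ independent $\mN(0,\Sigma)$ vectors. For fixed $M$, $v$ and $1\leq u\leq n$, with probability at least $1-Ce^{-u}$,
\[ \|M^\t(S-\Sigma)v\|^2\leq C\,v^\t\Sigma v\,\{\tr(M^\t\Sigma M)+u\|M^\t\Sigma M\|\}/n . \]
(b) Let $H\in\R^{r\times q}$ have independent $\mN(0,\Xi)$ rows, with $\Xi_{kk}\leq C$ and $\|\Xi\|\leq Ct$. For fixed $q_0$, with probability at least $1-Ce^{-r}$,
\[ \max_{|T|\leq q_0}\|H_T\|^2\leq C(\sqrt{q_0q}+tr),\qquad \|HH^\t-\tr(\Xi)I\|\leq C(\sqrt{qtr}+tr). \]
\end{lemma}

\begin{proof}
(a) Normalize $v^\t\Sigma v=1$ and let $X$ be the data matrix. Regressing $x$ on $v^\t x$ gives
\[ M^\t(S-\Sigma)v=(\|Xv\|^2/n-1)M^\t\Sigma v+\|Xv\|g/n, \]
where $g$ is centered Gaussian with covariance at most $M^\t\Sigma M$. Also $\|M^\t\Sigma v\|^2\leq\|M^\t\Sigma M\|$. Apply (F3) to $\|Xv\|^2$ and to $\|g\|^2$.

(b) For a unit vector $a\in\R^r$, the vector $h=H^\t a$ is $\mN(0,\Xi)$. We have $\max_T\|h_T\|\leq q_0^{1/4}\|h\|_4$, so this maximum has mean at most $C(q_0q)^{1/4}$. It is a $C\sqrt t$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a net over $a$ give the first bound. The second follows from (F3), the bound $\|\Xi\|_F^2\leq Cqt$ and the same net.
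\end{proof}

Suppose that $v^\t\Sigma v\leq C$ for all sparse unit $v$, and that $n\geq C_0L$. Part (a) and (F2) show that with high probability
\begin{equation}\label{rip}
|v^\t(S-\Sigma)v'|\leq C\sqrt{L/n}\quad\text{for all sparse unit }v,v'.
\end{equation}

\subsection*{B. The main lemma and Proposition \ref{rigid}}
The next lemma says that, when tested against sparse fits, every linear map $A$ of the subjects acts like $\tr(A)/r$ times the identity. The map may depend on the data.

\begin{lemma}\label{key}
Let the rows of $(Z,H)\in\R^{r\times(p+q)}$ be independent copies of a centered Gaussian vector $(z,h)$. Assume $\|\mathrm{Cov}(z)\|\leq C$, $\mathrm{Var}(h_k)\leq C$ and $\|\mathrm{Cov}(h)\|\leq Ct$, and put $\Gamma=\mathbb Ezh^\t$. Let $0<\varepsilon\leq1$, $r\geq L/\varepsilon^2$ and $q\geq tr/\varepsilon^6$. With high probability, for all $A\in\R^{r\times r}$ and all sparse $\Delta\in\R^{p\times q}$,
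\[ |\ip{Z\Delta}{AH}-\tr(A)\ip\Delta\Gamma|\leq C\varepsilon\sqrt{rq}\,\|\Delta\|_F\|A\|_F , \]
where $C$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
Write $Z=GP$ and $H=GM$, where $G$ is a standard Gaussian matrix, $\|P\|\leq C$, $\|M_k\|\leq C$ and $\|M\|^2\leq Ct$. Define
\[ \xi_A(v,k)=(Zv)^\t AH_k-\tr(A)\,v^\t\Gamma_k,\qquad \rho=\lceil\varepsilon^2r\rceil,\qquad \mu=\lceil r^2/\rho\rceil. \]
Then $L\leq\rho\leq r\leq\mu$, $\rho\leq2\varepsilon^2r$ and $\mu\leq2r/\varepsilon^2$.

\emph{Step 1: well-conditioned families.} Call $(T,V)$ a frame if $T$ is a set of $\mu$ responses, $V=(v_k)_{k\in T}$ has sparse columns, and $\|V\|,\|M_T\|\leq C_1$. The constant $C_1$ is fixed in Step 2. We claim that with high probability, for all frames, all $A$ and all orthogonal projections $\Pi$ of rank $\rho$,
\begin{equation}\label{frame}
\Big|\sum_{k\in T}\xi_A(v_k,k)\Big|\leq C\mu\sqrt\rho\,(\|A\|_F+\sqrt\rho\|A\|),\qquad \|\Pi ZV\|_F^2\leq C\mu\rho .
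\end{equation}
Fix $T$ and the supports of the $v_k$. There are at most $e^{C\mu L}$ choices.

The sum in \eqref{frame} is bilinear in $(V,A)$. Take nets of the unit balls of the norms $\|V\|$ and $\|A\|_F+\sqrt\rho\|A\|$. The two dimensions total at most $C\mu s+r^2\leq C\mu\rho$. At a point of the nets, the sum is a centered quadratic form in $G$ with matrix $(PVM_T^\t)\otimes A$. This matrix has Frobenius norm at most $C\sqrt\mu$ and spectral norm at most $C/\sqrt\rho$. So (F3) with $u=C\mu\rho$ and a union bound give the first inequality.

For the second, it suffices to bound $\|U^\t GPV\|_F$ over $U\in\R^{r\times\rho}$ and $V$ of spectral norm at most one. For fixed $U$ and $V$, this is a $C$-Lipschitz function of $G$ with mean at most $C\sqrt{\mu\rho}$. The dimensions total at most $r\rho+C\mu s\leq C\mu\rho$. Gaussian concentration and (F2) prove the claim.

\emph{Step 2: few columns are exceptional.} Take any $A$ with $\|A\|_F=1$ and any sparse $\Delta$. Ignore the zero columns of $\Delta$, and put $v_k=\Delta_k/\|\Delta_k\|$. Let $\Pi$ project on the $\rho$ leading left singular vectors of $A$, and put $A'=A-\Pi A$. Then $\|A'\|_F\leq1$, $\|A'\|\leq\rho^{-1/2}$ and $|\tr(\Pi A)|\leq\sqrt\rho$. Define
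\[ T_0=\{k:\ |\xi_{A'}(v_k,k)|+\|\Pi Zv_k\|>C_2\sqrt\rho\}. \]
Form the matrix whose columns are the stacked vectors $(v_k,M_k)$, $k\in T_0$. Its column norms lie in $[1,C]$, and its squared spectral norm is at most $Ct$ by (F1). Normalize the columns and apply (F4). This gives at least $|T_0|/(Ct)$ indices on which the stacked matrix has norm at most a constant, which we take as $C_1$. This constant does not depend on $C_2$.

If there were $\mu$ such indices, they would form a frame $(T,V)$ with $T\subset T_0$. Changing signs of columns preserves a frame, so we may assume $\xi_{A'}(v_k,k)\geq0$ on $T$. Then \eqref{frame} and the Cauchy--Schwarz inequality give
\[ C_2\mu\sqrt\rho<\sum_{k\in T}\{\xi_{A'}(v_k,k)+\|\Pi Zv_k\|\}\leq C\mu\sqrt\rho . \]
This is false for large $C_2$. Hence $|T_0|\leq Ct\mu\leq C\varepsilon^4q$.

\emph{Step 3: summation.} By Lemma \ref{basic}(b), with high probability $\|H\|^2\leq Cq$, and $\|H_T\|^2\leq C\varepsilon^2q$ for every set $T$ obeying the size bound just obtained. By (F2) and (F3), also $\|Zv\|\leq C\sqrt r$ for all sparse unit $v$. For $k\notin T_0$,
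\[ |\xi_A(v_k,k)|\leq|\xi_{A'}(v_k,k)|+\|\Pi Zv_k\|\|AH_k\|+C\sqrt\rho\leq C\sqrt\rho\,(1+\|AH_k\|). \]
For $k\in T_0$ we use the direct bound $|\xi_A(v_k,k)|\leq C\sqrt r(1+\|AH_k\|)$. Since $\|AH_T\|_F\leq\|H_T\|$ for every $T$,
\[ \sum_k\xi_A(v_k,k)^2\leq C\rho(q+\|H\|^2)+Cr(|T_0|+\|H_{T_0}\|^2)\leq C\varepsilon^2rq . \]
The quantity to be bounded is $|\sum_k\|\Delta_k\|\xi_A(v_k,k)|$, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
Put $H=ZB$. By (F1), Lemma \ref{basic}(b) and \eqref{rip}, with high probability
\begin{equation}\label{cond}
cqI\preceq HH^\t\preceq CqI,\qquad cr\|v\|^2\leq\|Zv\|^2\leq Cr\|v\|^2\quad\text{for sparse }v .
\end{equation}
Lemma 5.4 of Tu et al.\ (2016) states that for $U,U'\in\R^{r\times q}$,
\[ \|U'^\t U'-U^\t U\|_F^2\geq2(\sqrt2-1)\lambda_{\min}(UU^\t)\min_{O^\t O=I}\|U'-OU\|_F^2 . \]
Apply it to $\Phi^{1/2}ZB$ and $\Phi^{1/2}ZB'$. For some orthogonal $O$,
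\[ r^2\|B'^\t SB'-B^\t SB\|_F^2\geq cq\|ZB'-\Phi^{-1/2}O\Phi^{1/2}H\|_F^2 . \]
Let $a=\tr(O)/r$. After changing the signs of both $B'$ and $O$ if needed, $0\leq a\leq1$. Put
\[ \Delta=B'-aB,\qquad A=\Phi^{-1/2}(O-aI)\Phi^{1/2}. \]
Then $\Delta$ is sparse, $\tr A=0$ and $\|A\|_F^2\geq cr(1-a^2)\geq cr(1-a)^2$. The matrix in the last norm above is $Z\Delta-AH$. By \eqref{cond} and Lemma \ref{key} with a small constant $\varepsilon$,
\begin{align*}
\|Z\Delta-AH\|_F^2&\geq cr\|\Delta\|_F^2+cq\|A\|_F^2-C\varepsilon\sqrt{rq}\|\Delta\|_F\|A\|_F\\
&\geq cr\{\|\Delta\|_F^2+q(1-a)^2\}\geq cr\|B'-B\|_F^2 .
\end{align*}
The last step uses $\|B\|_F^2\leq K^2q$.
\end{proof}

\subsection*{C. Proofs of Theorems \ref{t1} and \ref{t3}}
Choose the sign of $\hat B$ so that $\Delta=\hat B-B$ has $\|\Delta\|_F=\sqrt q\,d(\hat B,B)$. Put
\[ N_0=S_Y-\Lambda-B^\t S_XB,\qquad N=N_0+\Lambda-\Lambda_0,\qquad D=\hat B^\t S_X\hat B-B^\t S_XB . \]
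The definition of $\hat B$ gives $\|N-D\|_F\leq\|N\|_F$, that is,
\begin{equation}\label{bi}
\|D\|_F^2\leq4\ip\Delta{S_XBN}+2\ip N{\Delta^\t S_X\Delta}.
\end{equation}
In both theorems we work on an event where $v^\t S_Xv\leq C$ for sparse unit $v$. On this event,
\begin{equation}\label{bias}
|\ip\Delta{S_XB(\Lambda-\Lambda_0)}|\leq\delta\|S_X^{1/2}\Delta\|_F\|S_X^{1/2}B\|_F\leq C\delta\sqrt q\|\Delta\|_F .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $Z=X$, $r=n$, $\Phi=I$ and $H=XB$. With high probability \eqref{cond} holds and, by Proposition \ref{rigid}, $\|D\|_F^2\geq c(q/n)\|\Delta\|_F^2$.

We first bound the linear term in \eqref{bi}. For a sparse unit $v$, let $w=B^\t S_Xv=H^\t Xv/n$, so that $\|w\|\leq C\sqrt{q/n}$. Then
\[ n\,w^\t(N_0)_k=(Hw)^\t E_k+(Ew)^\t H_k+\{(Ew)^\t E_k-nw^\t\Lambda_k\}. \]
Condition on $X$. The first two terms are centered Gaussian with standard deviation at most $C\sigma\sqrt q\|w\|$. By Lemma \ref{basic}(a) with $u=CL$, the third is at most $C\sigma^2\sqrt{nL}\|w\|$ in absolute value. Recall that $\sigma\leq K$ and $n\leq q$. By (F2), with high probability $|w^\t(N_0)_k|\leq C\sigma\eta q/n$ for all $v$ and $k$. Therefore
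\[ |\ip\Delta{S_XBN_0}|\leq C\sigma\eta(q/n)\sqrt q\|\Delta\|_F . \]

For the quadratic term, put $W=X\Delta$. Since $\Lambda_0\succeq0$,
\[ n^2\ip N{\Delta^\t S_X\Delta}\leq2\ip{WH^\t}{WE^\t}+\|WE^\t\|_F^2 . \]
By \eqref{cond}, $\|WH^\t\|_F\leq C\sqrt{nq}\|\Delta\|_F$. Lemma \ref{key}, applied to $(X,E)$ with $\Gamma=0$, gives
\[ \|WE^\t\|_F=\sup_{\|A\|_F=1}\ip W{AE}\leq C\varepsilon\sqrt{nq}\|\Delta\|_F . \]
Substituting these bounds and \eqref{bias} into \eqref{bi}, we obtain
\[ c(q/n)\|\Delta\|_F^2\leq C(\sigma\eta q/n+\delta)\sqrt q\|\Delta\|_F+C\varepsilon(q/n)\|\Delta\|_F^2 . \]
For a small constant $\varepsilon$, the last term is absorbed by the left side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Condition on a value of $Z$ satisfying \eqref{cond} and Proposition \ref{rigid}. Using (F1) and $t\leq q/r$, we have for sparse unit $v$
\[ v^\t\Sigma v\leq C,\qquad(\Sigma_Y)_{kk}\leq C,\qquad\|B^\t\Sigma B\|\leq\|\Sigma_Y\|\leq Cq/r . \]
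The vector $w=B^\t\Sigma v$ therefore satisfies $\|w\|^2\leq Cq/r$ and $w^\t B^\t\Sigma Bw\leq w^\t\Sigma_Yw\leq C(q/r)^2$.

Put $R=S_X-\Sigma$, so that $N_0=(S_Y-\Sigma_Y)-B^\t RB$. Apply Lemma \ref{basic}(a) with $u=CL$ and (F2) to each sample separately; their joint law plays no role. Since $L\leq r$, with high probability, for all sparse unit $v,v'$ and all $k$,
\begin{equation}\label{three}
|v^\t Rv'|\leq C\eta,\qquad|v^\t\Sigma B(N_0)_k|\leq C\eta q/r,\qquad\|B^\t Rv\|+\|(N_0)_k\|\leq C\sqrt{q/n}.
\end{equation}

The matrix $D$ is the symmetric part of $(\hat B+B)^\t S_X\Delta$, and $S_X=Z^\t\Phi Z/r+\Psi+R$. Bound the contribution of $\Psi$ by (F1), and that of $R$ entry by entry by \eqref{three}. With Proposition \ref{rigid}, this gives
\[ \|D\|_F\geq(c\sqrt{q/r}-C\sqrt t-C\eta\sqrt q)\|\Delta\|_F\geq\tfrac c2\sqrt{q/r}\|\Delta\|_F , \]
because $q\geq C_0tr$ and $n\geq C_0rL$. Next, $S_X=\Sigma+R$ and \eqref{three} give
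\[ |\ip\Delta{S_XBN_0}|\leq C(\eta q/r+q/n)\sqrt q\|\Delta\|_F . \]
Finally, $\|N_0\|_F\leq Cq/\sqrt n$ and $\Lambda-\Lambda_0\preceq K^2I$, so
\[ \ip N{\Delta^\t S_X\Delta}\leq C(q/\sqrt n+1)\|\Delta\|_F^2 . \]
This term is absorbed by the left side of \eqref{bi}, since $n\geq C_0r^2$ and $q\geq C_0r$. We conclude that $d(\hat B,B)\leq C(\eta+r/n+\delta r/q)$, and $r/n\leq\eta$.
\end{proof}

\subsection*{D. Proof of Theorem \ref{t2}}
Put $s'=s-1$ and $p'=p-q$. Let $B^0$ consist of the first $q$ coordinate vectors. Let $V$ range over matrices whose columns have disjoint supports of size $s'$ in the other $p'$ rows, with nonzero entries $1/\sqrt{s'}$. For $0<\gamma\leq1$, the matrix $B=\sqrt{1-\gamma^2}B^0+\gamma V$ lies in $\mB$ and has $B^\t B=I$.

The support of a uniformly random $V$ contains $u$ given positions with probability at most $(2s'/p')^u$. So it shares at least $qs'/2$ positions with a given $V'$ with probability at most $(8s'/p')^{qs'/2}$. Since $p\geq C_0qs$, a greedy choice yields at least $\max(16,e^{cqL})$ matrices $B$ whose pairwise distances satisfy
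\[ \gamma^2\leq d^2(B,B')=\|B-B'\|_F^2/q\leq2\gamma^2 . \]

Take two of them, and put $H=XB$ and $H'=XB'$. Given $X$, the law of $Y^\t Y$ does not change when $H$ is replaced by $OH$ with $O$ orthogonal. By data processing, the Kullback--Leibler divergence between the two laws of $(X,S_Y)$ is at most
\[ \mathbb E\min_O\|H'-OH\|_F^2/(2\sigma^2). \]
The choice $O=I$ bounds this by $nq\gamma^2/\sigma^2$, which also bounds the divergence for the complete data.

Now suppose $q\leq n/4$. Polar decomposition and the Lipschitz bound for matrix square roots give
\[ \min_O\|H'-OH\|_F^2\leq\|(H'^\t H')^{1/2}-(H^\t H)^{1/2}\|_F^2\leq\frac{\|H'^\t H'-H^\t H\|_F^2}{\lambda_{\min}(H^\t H)} . \]
The matrix in the numerator is a sum of $n$ independent copies of $h'h'^\t-hh^\t$, where $h=B^\t x$ and $h'=B'^\t x$. These are centered because $B^\t B=B'^\t B'$. Hence the numerator has mean at most
\[ n\,\mathbb E\|h'-h\|^2\|h'+h\|^2\leq Cnq^2\gamma^2 . \]
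As $H$ is a standard Gaussian matrix, the denominator is at least $n/16$ outside an event of probability $e^{-cn}$. On that event use $O=I$; by the Cauchy--Schwarz inequality it contributes at most $Cnq\gamma^2e^{-cn/2}\leq Cq\gamma^2$.

In all cases the divergence is thus at most $C\min(n,q)q\gamma^2/\sigma^2$. Fano's inequality with $\gamma^2=c\min\{1,\sigma^2L/\min(n,q)\}$ proves the first claim, and the second follows in the same way. For paired data under Condition \ref{c3} we have $\mathbb E\Sigma\preceq CI$. The divergence is then at most $Cnq\gamma^2/\sigma^2$ even if $Z$ is observed, which gives the same lower bound. \qed

\subsection*{E. Proof of Theorem \ref{t4}}
There are at most $e^{CmL}\leq e^{CL^2}$ seeds, and $n,p,q\leq e^L$. This gives the running time. Rotating $\tilde X$ and $\tilde Y$ only rotates the matrices $Q^{(i)}$, so we may assume $\tilde X=X$ and $\tilde Y=Y$. Put $H=XB$ and
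\[ \|U\|_\sharp=\max\{\ip U\Delta:\ \Delta\text{ sparse},\ \|\Delta\|_F=1\}. \]
Lemma \ref{key} applies to $(X,Y)$ with $\varepsilon=\eta$, and gives
\begin{equation}\label{xy}
\|X^\t AY-\tr(A)\Sigma B\|_\sharp\leq C\eta\sqrt{nq}\|A\|_F\quad\text{for all }A .
\end{equation}
With high probability we also have \eqref{rip}, \eqref{cond} and $\|Y\|\leq C\sqrt q$. Gaussian concentration given $X$ shows further that
\[ |v^\t X^\t E_k|/n\leq C\sigma\eta\ \text{ for all sparse unit $v$ and all $k$},\qquad\|EH^\t\|_F\leq C\sigma n\sqrt q . \]

\emph{The thresholding map.} Let $\mathcal T$ be the set of positions kept by $\mathcal P(U)$, and let $\mathcal S$ be the support of $B$. View $\mathcal T$ as a bipartite graph. Split each column vertex into $s$ vertices and each row vertex into $t$ vertices, all of degree at most $b$. By K\H{o}nig's edge colouring theorem, $\mathcal T$ is a disjoint union of $b$ sets $\mathcal T_l$, each $(s,t)$-sparse.

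The set $(\mathcal T\setminus\mathcal T_l)\cup\mathcal S$ is $(bs,bt)$-sparse, so the optimality of $\mathcal T$ gives $\|U_{\mathcal S\setminus\mathcal T}\|_F^2\leq\|U_{\mathcal T_l\setminus\mathcal S}\|_F^2$. Averaging over $l$ yields $\|U_{\mathcal S\setminus\mathcal T}\|_F^2\leq\|U-B\|_\sharp^2/b$. Since $\mathcal P(U)-B=(U-B)_{\mathcal T\cup\mathcal S}-U_{\mathcal S\setminus\mathcal T}$,
\[ \|\mathcal P(U)-B\|_F\leq(1+b^{-1/2})\|U-B\|_\sharp . \]
By \eqref{rip}, $\|(I-S_X/K)\Delta\|_\sharp\leq(1-K^{-2}+C\eta)\|\Delta\|_F$ for sparse $\Delta$. With our choice of $b$, every $(bs,bt)$-sparse $B'$ and every $G$ therefore satisfy
\begin{equation}\label{contract}
\|\mathcal U_G(B')-B\|_F\leq(1-c)\|B'-B\|_F+2\|G-S_XB\|_\sharp .
\end{equation}

\emph{A good seed.} The constants $c$ and $C$ in the error bounds below do not depend on $\zeta$. We choose $C_0$ after $\zeta$, so that $m\leq n$. At least $q/(2K^2)$ columns of $B$ have squared norm at least $1/2$. By (F1) and (F4), some $m$ of them form a set $T$ with $\|B_T\|\leq C$. This set is not random, so $\|Y_T\|\leq C\sqrt n$ with high probability.

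Let $V$ approximate $B_T$ in the net, and put $A=XVY_T^\t/n$. Then $\|A\|_F\leq C\sqrt m$. Both $\tr A$ and $\tr(V^\t S_XV)$ are within $C(\zeta+\eta)m$ of $\tr(B_T^\t\Sigma B_T)$, which is at least $cm$. For this seed $G=X^\t AY/\tr(V^\t S_XV)$, so \eqref{xy} and \eqref{rip} give
\[ \|G-S_XB\|_\sharp\leq C(\sqrt{L/m}+\zeta+\eta)\sqrt q\leq C(\zeta+\eta)\sqrt q . \]
By \eqref{contract}, the output of this seed has $d(B',B)\leq C(\zeta+\eta)$.

\emph{Selection.} Step 1 minimizes $g(B')=\tr(B'^\t S_XB')-2\max_Q\ip{QY}{XB'}/n$. For orthogonal $Q$ we have $\|Q\|_F=\sqrt n$ and $|\tr Q|\leq n$, with equality at $\pm I$. Thus \eqref{xy} and \eqref{rip} show that, for sparse $B'$,
\begin{equation}\label{select}
\Big|g(B')+\tr(B^\t\Sigma B)-\min_\pm\|\Sigma^{1/2}(B'\mp B)\|_F^2\Big|\leq C\eta q\{1+d^2(B',B)\}.
\end{equation}
(Under the law $P_0$ of Theorem \ref{t5}, the same inequality holds with $B=0$.) Comparing with the good seed gives $d^2(B^{(0)},B)\leq C(\zeta^2+\eta)$. So $d(B^{(0)},B)\leq c_0$ for any prescribed constant $c_0$, once $\zeta$ is small and $C_0$ is large. After replacing $(B,E,Y)$ by its negative if needed, $\|B^{(0)}-B\|_F\leq c_0\sqrt q$.

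\emph{Iteration.} Let $\Delta=B^{(i)}-B$ and $d_i=\|\Delta\|_F/\sqrt q$, and suppose $d_i\leq c_0$. Write $Q=Q^{(i)}$ and $\theta=\|Q-I\|_F/\sqrt n$, so that $\tr(Q-I)=-n\theta^2/2$. By \eqref{xy},
\begin{equation}\label{rot}
\|X^\t(Q-I)Y\|_\sharp\leq Cn\sqrt q\,(\eta\theta+\theta^2).
\end{equation}
The optimality of $Q$ gives
\begin{align*}
0\leq\ip{(Q-I)Y}{XB^{(i)}}&=-\tfrac12\|(Q-I)H\|_F^2+\ip{(Q-I)E}H+\ip{(Q-I)Y}{X\Delta}\\
&\leq nq\{-c\theta^2+C\sigma\theta\sqrt{n/q}+Cd_i(\eta\theta+\theta^2)\}.
\end{align*}
Take $c_0$ small and note that $n/q\leq\eta^6$. It follows that
\[ \theta\leq C(\sigma\eta^3+\eta d_i)\leq C\eta . \]
In Step 2, $G-S_XB=X^\t E/n+X^\t(Q-I)Y/n$. Hence \eqref{contract} and \eqref{rot} yield
\[ d_{i+1}\leq(1-c)d_i+C\sigma\eta+C\eta\theta\leq(1-c/2)d_i+C\sigma\eta . \]
For large $C_0$ this keeps $d_{i+1}\leq c_0$, and induction gives the first claim. The second follows from $\|(Q-I)Y\|_F\leq C\theta\sqrt{nq}$ and the bound on $\theta$. \qed

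\subsection*{F. Proof of Theorem \ref{t5}}
Let $\ell\geq1$ be the degree of $f$. Since $f$ is unchanged by $Y\mapsto OY$, we may rotate $Y$ by an independent Haar orthogonal matrix $O$. Given $(B,O)$, the vectorized matrices $Y/\sqrt2$ and $X$ are standard Gaussian with cross-covariance $J=2^{-1/2}B^\t\otimes O$. Under $P_0$ they are independent.

By Mehler's formula, the part of the likelihood ratio of Hermite degree $h$ in $Y$ has as its coefficient matrix the symmetric power $\Sym^hJ$ (Janson, 1997, Chapters 3 and 4). The Cauchy--Schwarz inequality then bounds $(\mathbb E_1f-\mathbb E_0f)^2$ by $\mathrm{Var}_0(f)$ times
\begin{equation}\label{ld}
\mathbb E\sum_{h=0}^{2\ell}2^{-h}\tr\Sym^h(M\otimes O)-1 .
\end{equation}
Here $M=B^\t B'$, with $B'$ an independent copy of $B$.

Averaging over $O$ projects on the polynomials in an $n\times q$ matrix that are invariant under left rotation. By the first fundamental theorem for the orthogonal group, these are polynomials in the Gram matrix. So odd $h$ contribute nothing. For $h=2i$ we obtain the trace $\tau_i$ of $M$ on a quotient of $\Sym^i(\Sym^2\R^q)$.

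Orthogonal $q\times q$ matrices act isometrically on the invariants. By polar decomposition, $|\tau_i|$ is therefore at most the trace of $(M^\t M)^{1/2}$ on that quotient, and hence at most its trace on $\Sym^i(\Sym^2\R^q)$. Let $\lambda_j\leq1$ be the singular values of $M$, and let $\nu=\sum_j\lambda_j$. For $0<z\leq1/4$,
\[ \sum_{i=0}^\ell4^{-i}|\tau_i|\leq(4z)^{-\ell}\prod_{j\leq k}(1-z\lambda_j\lambda_k)^{-1}\leq(4z)^{-\ell}e^{2z\nu^2}. \]
Take $4z=\min(1,\ell/\nu^2)$ and use $\log x\leq x-1$. The right side is then at most $\exp(2\nu\sqrt\ell)$.

Let $u$ be the number of predictors used by both $B$ and $B'$. The matrix $M$ is a sum of $u$ rank-one matrices of norm $1/s$, so $\nu\leq u/s$. Moreover $P(u\geq j)\leq(q^2s^2/p)^j\leq p^{-j/2}$. Since $\sqrt\ell\leq(s\log p)/8$, the quantity \eqref{ld} is at most
\[ \sum_{j\geq1}p^{-j/2}\exp(2j\sqrt\ell/s)\leq\sum_{j\geq1}p^{-j/4}\leq2p^{-1/4}. \]
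This completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abrahamsen, N. and Rigollet, P. (2018). Sparse Gaussian ICA. arXiv:1804.00408.
\item Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
\item Bendory, T., Dym, N., Edidin, D. and Suresh, A. (2024). A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354.
\item Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27.
\item Grave, E., Joulin, A. and Berthet, Q. (2019). Unsupervised alignment of embeddings with Wasserstein Procrustes. \emph{AISTATS}.
\item Han, Y., Rigollet, P. and Stepaniants, G. (2023). Covariance alignment: from maximum likelihood estimation to Gromov--Wasserstein. arXiv:2311.13595.
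\item Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.
\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.
\item Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. \emph{Ann. Statist.}, 39.
\item Pananjady, A., Wainwright, M. J. and Courtade, T. A. (2018). Linear regression with shuffled data: statistical and computational limits of permutation recovery. \emph{IEEE Trans. Inform. Theory}, 64.
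\item Rothman, A. J., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. \emph{J. Comput. Graph. Statist.}, 19.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18.
\item Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.
\item Tropp, J. A. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. \emph{SODA}; arXiv:0806.4404.
\item Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}.
\item Voroninski, V. and Xu, Z. (2016). A strong restricted isometry property, with an application to phaseless compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 40.
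\item Wang, H., Wu, Y., Xu, J. and Yolou, I. (2022). Random graph matching in geometric models: the case of complete graphs. \emph{COLT}.
\item Yang, Y., Xia, S. and Yang, H. (2020). Interaction pursuit biconvex optimization. arXiv:2003.10793.
\item Zhang, H., Slawski, M. and Li, P. (2022). The benefits of diversity: permutation recovery in unlabeled sensing from multiple measurement vectors. \emph{IEEE Trans. Inform. Theory}, 68.
\end{list}
\end{document}
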